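\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Post}{\mathbf{Post}}
\newcommand{\Net}{\mathcal{L}}
\newcommand{\Sim}{\mathcal{S}}
\newcommand{\Alt}{\mathcal{AS}}
\newcommand{\Sq}{S_{\mathsf q}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\Nsc}{N^{\mathrm{sc}}}
\newcommand{\Nca}{N^{\mathrm{ca}}}

\begin{document}

\title[Abstractions of Networked Control Systems: a Short Proof]{Symbolic Abstractions of Networked Control Systems under Uniform Input Matching: a Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

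\begin{abstract}
A symbolic model of a networked control system (NCS) can be obtained by attaching packet buffers to a symbolic model of its plant. The main theorem of Zamani, Mazo, Khaled, and Abate asserts that this construction preserves approximate simulation and alternating simulation. Its proof uses a property that the statement omits: the input matching a given input can be chosen independently of the state. Under this assumption, and for bounded delays of at least one sampling period, we prove both halves of the theorem by one short argument, which also covers nondeterministic plants. The assumption cannot be dropped. For such delays and nonblocking abstractions, we show that the printed statement holds for all plants if and only if both channels have a constant delay of one period. In every other case an integrator with a two-state abstraction refutes it.
\end{abstract}

\maketitle

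\section{Introduction}
In a networked control system (NCS), measurements and control values travel as packets, which may be delayed, lost, or overtaken by later ones. Symbolic models \cite{Tab09} allow one to design controllers that meet logical specifications in spite of these effects. Borri, Pola, and Di Benedetto \cite{BPD12,BPD14} construct such models by discretizing the networked system. Zamani, Mazo, Khaled, and Abate \cite{ZMKA18}, following \cite{ZMA14}, instead define a map $\Net$ that attaches the network to any model of the plant. Their main result, \cite[Theorem 5.1]{ZMKA18}, states that if a sampled plant $S_\tau$ and an abstraction $\Sq$ satisfy
\begin{equation}\label{hyp}
\Sq\preceq^\varepsilon_{\Alt}S_\tau\preceq^\varepsilon_{\Sim}\Sq,
\end{equation}
then
\begin{equation}\label{concl}
\Net(\Sq)\preceq^\varepsilon_{\Alt}\Net(S_\tau)\preceq^\varepsilon_{\Sim}\Net(\Sq).
\end{equation}

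As printed, this implication is false. The relations in \eqref{hyp} let the input that matches a given input depend on the current pair of states. The network, however, can apply one packet several times, at different states. Both halves of the proof in \cite{ZMKA18} choose one matching input and use it at every related pair, which \eqref{hyp} does not justify. We call a relation \emph{uniform} if it permits this step.

In this article we give a short proof of \eqref{concl} when the relations in \eqref{hyp} are uniform (Theorem \ref{main}). This is the whole of what the original argument establishes. The idea is that the network never reads the packets that it schedules. Hence it multiplies the successor sets of both systems by the same set of fresh delays, and this operation preserves either kind of simulation. The proof takes three short paragraphs and uses no auxiliary result.

We also determine what the printed hypothesis gives for nonblocking abstractions. It implies \eqref{concl} for all plants exactly when both delays are constant and equal to one period (Proposition \ref{sharp}). For arbitrary delay bounds it implies \eqref{concl} for a relabelled abstraction (Proposition \ref{relabel}). Neither fact is needed for the main proof. Throughout, delays last at least one period; Remark \ref{zero} treats zero lower bounds.

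\section{Notations and Basic Concepts}
\subsection{Notations}
We write $[a;b]$ for the set of integers from $a$ to $b$. For a relation $R\subseteq X\times Z$, we write $R^{-1}$ for its inverse, $R(A)$ for the set of elements related to some member of $A\subseteq X$, and $R(x)$ for $R(\{x\})$. References to statements of \cite{ZMKA18} follow its arXiv version.

\subsection{Control systems}
A plant is a differential equation $\dot\xi=f(\xi,\upsilon)$ on $\R^n$ with inputs in a bounded set $\mathsf U\subseteq\R^m$. Here $f$ is continuous and is locally Lipschitz in $\xi$, uniformly in $\upsilon$. We assume forward completeness, that is, solutions exist for all positive times. Inputs are held constant over sampling periods of length $\tau$ and are identified with their values. The state reached from $x$ after one period under $v\in\mathsf U$ is denoted by $\Phi(x,v)$.

\section{Systems \& Approximate Simulation Notions}
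A \emph{system} $S=(X,X_0,U,\longrightarrow,Y,H)$ has states $X$, initial states $X_0\subseteq X$, inputs $U$, transitions ${\longrightarrow}\subseteq X\times U\times X$, and an output map $H$ from $X$ to a metric space $(Y,\mathsf d)$. Let $\Post_u(x)$ be the set of $u$-successors of $x$, and let $U(x)=\{u\mid\Post_u(x)\neq\emptyset\}$. We call $S$ \emph{nonblocking} if $U(x)=U$ for all $x$. Abstractions are assumed to be nonblocking in \cite[Remark 3.4]{ZMKA18}.

The sampled plant $S_\tau$ has $X_\tau=X_{\tau0}=\R^n$, inputs $\mathsf U$, and $\Post_v(x)=\{\Phi(x,v)\}$. Its output is the class of $x$ under a given equivalence relation, whose quotient carries a given metric.

\begin{definition}[\cite{GP07,PT09,Tab09}]\label{sim}
Let $S_a$ and $S_b$ have the same output space, and let $\varepsilon\geq0$. Consider $R\subseteq X_a\times X_b$ such that
\begin{itemize}
\item[(i)] $X_{a0}\subseteq R^{-1}(X_{b0})$;
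\item[(ii)] $\mathsf d(H_a(x),H_b(y))\leq\varepsilon$ for all $(x,y)\in R$.
\end{itemize}
We call $R$ an \emph{$\varepsilon$-approximate simulation} from $S_a$ to $S_b$ if, for all $(x,y)\in R$, each successor of $x$ is related to some successor of $y$. We call it an \emph{alternating $\varepsilon$-approximate simulation} if, for all $(x,y)\in R$ and $u\in U_a(x)$, there is $v\in U_b(y)$ with $\Post_v(y)\subseteq R(\Post_u(x))$. The existence of such a relation is written $S_a\preceq^\varepsilon_{\Sim}S_b$ and $S_a\preceq^\varepsilon_{\Alt}S_b$, respectively. We write $S_a\cong^\varepsilon_{\Alt}S_b$ if some $R$ and its inverse are both alternating $\varepsilon$-approximate simulations.
\end{definition}

To handle the two kinds together, let $\star\in\{\Sim,\Alt\}$. For $A\subseteq X_a$ and $B\subseteq X_b$, put
\begin{equation}\label{order}
A\sqsubseteq^R_{\Sim}B\iff A\subseteq R^{-1}(B),
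\qquad
A\sqsubseteq^R_{\Alt}B\iff\emptyset\neq B\subseteq R(A).
\end{equation}
A relation satisfying (i) and (ii) then witnesses $S_a\preceq^\varepsilon_\star S_b$ as soon as
\begin{itemize}
\item[(iii)] for all $(x,y)\in R$ and $u\in U_a(x)$, some $v\in U_b$ satisfies $\Post_u(x)\sqsubseteq^R_\star\Post_v(y)$.
\end{itemize}
Condition (iii) is equivalent to the transition condition of Definition \ref{sim} if $\star=\Alt$, and also if $\star=\Sim$ and $S_a$ is deterministic. This covers both relations in \eqref{hyp}. Uniformity asks that $v$ can be chosen before $(x,y)$.

\begin{definition}\label{uniform}
Let $G\subseteq U_a\times U_b$ satisfy $G(u)\neq\emptyset$ for all $u\in U_a$. A relation $R$ satisfying (i) and (ii) is a \emph{$G$-uniform witness} of $S_a\preceq^\varepsilon_\star S_b$ if
\begin{equation}\label{unif}
\Post_u(x)\sqsubseteq^R_\star\Post_v(y)
\quad\text{for all }(x,y)\in R,\ u\in U_a(x),\ v\in G(u).
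\end{equation}
We say that $S_a\preceq^\varepsilon_\star S_b$ holds \emph{uniformly} if such $R$ and $G$ exist.
\end{definition}

\section{Models of Networked Control Systems}
We recall the map $\Net$ of \cite[Subsection 4.2]{ZMKA18}. Delays are counted in sampling periods. Fix bounds $1\leq\Nsc_{\min}\leq\Nsc_{\max}$ for the sensor-to-controller channel and $1\leq\Nca_{\min}\leq\Nca_{\max}$ for the controller-to-actuator channel, and set
\[
p=\Nsc_{\max},\qquad r=\Nca_{\max},\qquad E=[\Nsc_{\min};p]\times[\Nca_{\min};r].
\]
The system $\Net(S)$ has the same inputs as $S$. Its states consist of four buffers,
\[
\sx=(x_1,\dots,x_p;\ u_1,\dots,u_r;\ \widetilde N_1,\dots,\widetilde N_p;\ \widehat N_1,\dots,\widehat N_r).
\]
Each $x_i$ is a state of $S$ or a dummy symbol $q$, each $u_i$ is an input, and $\widetilde N_i\in[\Nsc_{\min};p]$ and $\widehat N_i\in[\Nca_{\min};r]$ are their delays. The output of $\sx$ is $H(x_1)$. The initial states are
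\[
(x,q,\dots,q;\ w,\dots,w;\ p,\dots,p;\ r,\dots,r),\qquad x\in X_0,\ w\in U.
\]
States with $x_1=q$ are unreachable and will be ignored.

The newest packets to have reached the actuator and the controller have indices\footnote{In \cite{ZMKA18}, $k$ is written as $r-\lambda$, where $\lambda$ is the largest minimizer of a function $\kappa(j,\cdot)$. That function equals $0$ if $\widehat N_i\leq i$ for some $i\leq r-j$, and $1$ otherwise. This gives the formula for $k$, and likewise for $\ell$.}
\[
k=\min\{i\mid\widehat N_i\leq i\},\qquad \ell=\min\{i\mid\widetilde N_i\leq i\}.
\]
We say that $\sx$ is \emph{waiting} if $x_\ell=q$. At a waiting state only the input $u_1$ is \emph{allowed}; at other states all inputs are. For $e=(\widetilde N,\widehat N)\in E$, let $\sx[x',u,e]$ result from inserting $x'$, $u$, $\widetilde N$, $\widehat N$ at the front of the four buffers and discarding their last entries. The transitions of $\Net(S)$ are given by
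\begin{equation}\label{post}
\Post_u(\sx)=\bigl\{\sx[x',u,e]\ \big|\ (x',e)\in\Post_{u_k}(x_1)\times E\bigr\}
\end{equation}
if $u$ is allowed, and by $\Post_u(\sx)=\emptyset$ otherwise.

Call the two delay buffers, together with the set $\{i\mid x_i=q\}$, the \emph{header} of $\sx$. We use two evident facts. The header determines $k$ and whether $\sx$ is waiting. The header and $e$ determine the header of $\sx[x',u,e]$.

\section{Symbolic Models for NCS}
We can now state the main result. All proofs are collected in the Appendix.

\begin{theorem}\label{main}
Let $S_a$ and $S_b$ be systems and $\star\in\{\Sim,\Alt\}$. If $S_a\preceq^\varepsilon_\star S_b$ holds uniformly, then $\Net(S_a)\preceq^\varepsilon_\star\Net(S_b)$. In particular, if both relations in \eqref{hyp} hold uniformly, then \eqref{concl} holds.
\end{theorem}

The two relations in \eqref{hyp} may have different witnesses and different input matchings. The theorem does not require the systems to be finite, deterministic, or nonblocking. The counterpart of \cite[Corollary 5.2]{ZMKA18} follows by symmetry.

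\begin{corollary}\label{bisim}
If $R$ is a $G$-uniform witness of $S_a\preceq^\varepsilon_{\Alt}S_b$ and $R^{-1}$ is a $G^{-1}$-uniform witness of $S_b\preceq^\varepsilon_{\Alt}S_a$, then $\Net(S_a)\cong^\varepsilon_{\Alt}\Net(S_b)$.
\end{corollary}

\begin{remark}
To deal with limited bandwidth, \cite[Subsection 5.1]{ZMKA18} restricts attention to alternating simulations that match each input with itself, and notes that the standard abstractions can be built in this way. Such a relation is $G$-uniform with $G$ the identity. Suppose also that $\Sq$ is nonblocking and that every plant state is related to an initial state of $\Sq$. Since $S_\tau$ is deterministic, the inverse relation is then a uniform witness of $S_\tau\preceq^\varepsilon_{\Sim}\Sq$. Theorem \ref{main} therefore gives both halves of \eqref{concl} for these abstractions.
\end{remark}

\subsection{Non-uniform relations}
The next result settles the printed statement for every choice of positive delay bounds.

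\begin{proposition}\label{sharp}
Fix $\varepsilon\geq0$ and positive delay bounds.
\begin{itemize}
\item[(a)] If $p=r=1$, then \eqref{hyp} implies \eqref{concl} for every plant and every nonblocking $\Sq$.
\item[(b)] Otherwise, there are a plant and a deterministic, nonblocking, two-state system $\Sq$ that satisfy \eqref{hyp} and $\Sq\cong^0_{\Alt}S_\tau$, but violate the first relation in \eqref{concl}. If $p\geq2$ or $\Nca_{\min}\geq2$, they violate the second relation too.
\end{itemize}
\end{proposition}

Part (b) also refutes the printed form of \cite[Corollary 5.2]{ZMKA18}, which derives $\Net(\Sq)\cong^\varepsilon_{\Alt}\Net(S_\tau)$ from $\Sq\cong^\varepsilon_{\Alt}S_\tau$ alone. Still, an abstraction satisfying \eqref{hyp} can always be repaired without adding states.

\begin{proposition}\label{relabel}
Suppose that $S_\tau\preceq^\varepsilon_{\Sim}\Sq$. By deleting states and transitions of $\Sq$ and giving each remaining transition a set of new input labels, one obtains a system $S^\sharp$ for which $S^\sharp\preceq^\varepsilon_{\Alt}S_\tau\preceq^\varepsilon_{\Sim}S^\sharp$ holds uniformly. Hence \eqref{concl} holds with $S^\sharp$ in place of $\Sq$. If $\Sq$ is finite, so is $S^\sharp$.
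\end{proposition}

The system $S^\sharp$ can be more nondeterministic than $\Sq$, so controllers designed for $\Sq$ need not carry over to it.

\section{Example}\label{example}
Consider the integrator $\dot\xi=\upsilon$ with $\mathsf U=\{0,1\}$ and $\tau=1$, so that $\Phi(x,v)=x+v$. Its output is $\lfloor x\rfloor\bmod2$, and the two output values are at distance $1+\varepsilon$. Let $\Sq$ have states $\{0,1\}$, both initial, inputs $\{0,1\}$, the identity as output map, and transitions
\[
z\xrightarrow{\ a\ }a\qquad(z,a\in\{0,1\}).
\]
Relate $z$ to $x$ when $z=\lfloor x\rfloor\bmod2$. At a related pair, inputs $a$ and $v$ lead to related successors exactly when $a\equiv z+v\pmod2$. This congruence can be solved for either input. Both systems are deterministic, so \eqref{hyp} and $\Sq\cong^0_{\Alt}S_\tau$ hold.

The matching depends on $z$, and repeating an input exposes this. Under a repeated input the abstraction produces the outputs $z,a,a$, whereas the plant returns to its first output after two steps. The proof of Proposition \ref{sharp}(b) shows that the network can force this repetition.

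\begin{remark}
The coarse output map is not the cause of the failure. Take the same integrator with $\mathsf U=\{-1,1\}$ and output $x$. Take the grid abstraction with states $\mathbb Z$, all initial, output $z$, and transitions $z\xrightarrow{a}z+(-1)^za$ for $a=\pm1$. The relation $|x-z|\leq1/2$ gives \eqref{hyp} with $\varepsilon=1/2$. If all four delay bounds equal $2$, the first two steps use the same input. The abstraction then returns to its starting point while the plant moves by $2$, so both relations in \eqref{concl} fail.
\end{remark}

\section{Relationship to Adjacent Work}
The map $\Net$, the statement \eqref{concl}, and the idea of relating buffers entry by entry are due to \cite{ZMA14,ZMKA18}. The proof in \cite{ZMKA18} builds two relations, each comparing all stored plant states, and verifies them separately using the deterministic flow of the plant. Our relation compares only the current plant states, and the product form \eqref{post} lets a single verification serve both kinds of simulation. The flow and the formulas for $k$ and $\ell$ play no role in it.

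Khaled, Rungger, and Zamani \cite{KRZ16} show that $\Net$ preserves feedback refinement relations \cite{RWR17}; see the account in \cite{KRZ18}. Those relations require identical inputs and a stronger condition on successors. Identical inputs are also required by the strong alternating simulations of \cite{BPD14}. The drawbacks of state-dependent input matching for controller refinement are studied in \cite{RWR17,CGJ24}. We are not aware of an earlier counterexample to \cite[Theorem 5.1]{ZMKA18}.

The principles behind our proof are classical. Behavioral relations that respect labels are preserved under composition \cite{Mil89}; approximate versions with constraints on the inputs appear in \cite{SJZG20}. That a protocol may treat all packet contents alike is Wolper's data independence \cite{Wol86}. We do not invoke any of these results.

\section{Discussion and Conclusions}
The modular construction of \cite{ZMKA18} is sound when inputs are matched uniformly, because both systems can follow the same schedule with matched packets. Without uniformity, and with positive delays, it is sound for all nonblocking abstractions only when both delays equal one period. Since the main proof uses only \eqref{post} and the two facts about headers, it applies unchanged to other rules that select packets from the header alone.

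\section{Appendix}

\begin{proof}[Proof of Theorem \ref{main}]
Let $R$ be a $G$-uniform witness. Write $x_i,u_i$ for the entries of a state $\sx$ of $\Net(S_a)$, and $y_i,v_i$ for those of a state $\sy$ of $\Net(S_b)$. Let $(\sx,\sy)\in\widetilde R$ when
\[
\sx\text{ and }\sy\text{ have the same header},\qquad(x_1,y_1)\in R,\qquad(u_i,v_i)\in G\ \text{ for all }i.
\]
Condition (ii) is inherited from $R$. So is (i), because all initial states have the same header and every $G(w)$ is nonempty.

For (iii), take $(\sx,\sy)\in\widetilde R$ and an input $u$ with $\Post_u(\sx)\neq\emptyset$. The two states have the same index $k$, and either both or neither are waiting. If both are, then $u=u_1$ and we take $v=v_1$. Otherwise we take any $v\in G(u)$. In either case $v$ is allowed at $\sy$ and $(u,v)\in G$. Hence
\begin{equation}\label{step}
(x',y')\in R\ \Longrightarrow\ \bigl(\sx[x',u,e],\,\sy[y',v,e]\bigr)\in\widetilde R\qquad\text{for every }e\in E.
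\end{equation}

Put $A=\Post_{u_k}(x_1)$ and $B=\Post_{v_k}(y_1)$. By \eqref{post}, the sets $\Post_u(\sx)$ and $\Post_v(\sy)$ are copies of $A\times E$ and $B\times E$. In particular $A\neq\emptyset$, so \eqref{unif} gives $A\sqsubseteq^R_\star B$. By \eqref{step}, either condition in \eqref{order} passes from $A,B$ to $A\times E,B\times E$: match the first coordinate through $R$ and keep $e$ fixed. Thus $\Post_u(\sx)\sqsubseteq^{\widetilde R}_\star\Post_v(\sy)$, which is (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{bisim}]
The relation that the preceding proof builds from $R^{-1}$ and $G^{-1}$ is $\widetilde R^{-1}$.
\end{proof}

\begin{remark}\label{zero}
Zero delay bounds are nominally admitted in \cite{ZMKA18}, but the definition of $\Net$ then refers to buffer entries that do not exist; \cite{KRZ18} takes all bounds positive. Suppose that $p,r\geq1$ and that index $0$ is read as the entry being inserted. Then Theorem \ref{main} extends to zero lower bounds for nonblocking systems, as follows.

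If $\Nca_{\min}=0$, then $k$ depends on $e$ as well as on the header. We still have $(u_k,v_k)\in G$, and the last paragraph of the proof applies to each $e$ separately. If $\Nsc_{\min}=0$, then the choice $\widetilde N=0$ gives $\ell=0$ and allows every input. In this case keep only the buffer $\widehat N_1,\dots,\widehat N_r$ in the header, take any $v\in G(u)$, and answer each successor by one with the same $\widehat N$ and with $\widetilde N=0$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{sharp}]
(a) The delays are constant and no state is waiting. A networked state is therefore a pair $(x,w)$, with $\Post_u(x,w)=\Post_w(x)\times\{u\}$. Let $R\subseteq X_{\mathsf q}\times X_\tau$ be the alternating simulation in \eqref{hyp} (first case) or the inverse of the simulation in \eqref{hyp} (second case). Relate $(z,a)$ to $(x,v)$ when
\[
(z,x)\in R\quad\text{and}\quad(z',\Phi(x,v))\in R\ \text{ for some }z'\in\Post_a(z).
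\]
At any $(z,x)\in R$, the hypothesis provides such a $v$ for every $a$ in the first case, and such an $a$ for every $v$ in the second. Applied at initial pairs, this gives (i), and (ii) is inherited from $R$. For (iii), apply it at $(z',\Phi(x,v))$. It completes the given new input to a pair $a',v'$ for which $(z',a')$ is related to $(\Phi(x,v),v')$. The former is an $a'$-successor of $(z,a)$, and the latter is the only $v'$-successor of $(x,v)$. This proves the first relation in \eqref{concl} in the first case and, on inverting the relation, the second in the second case.

(b) Take the parity example of Section \ref{example}. Suppose that there is an alternating $\varepsilon$-approximate simulation from $\Net(\Sq)$ to $\Net(S_\tau)$. Related states then have equal outputs. The initial state of $\Net(\Sq)$ with $z=0$ and input buffer $(1,\dots,1)$ is related to an initial state with $\lfloor x\rfloor$ even and some input buffer $(w,\dots,w)$.

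Issue the input $1$ twice in $\Net(\Sq)$. After each answer in $\Net(S_\tau)$, select the successor with maximal delays, so that $k=r$ there at both steps. The plant receives $w$ at the first step. It also receives $w$ at the second: if $r\geq2$, the first answer has not yet reached position $r$, and if $p\geq2$, the initial state is waiting and the first answer is $w$ itself. The plant thus reaches $x+2w$, with output $0$. The abstraction has received only the input $1$, so its output is $1$ whatever its delays were. These two states must be related, a contradiction.

Finally, let $p\geq2$ or $\Nca_{\min}\geq2$. Then every run of $\Net(\Sq)$ applies its initial input $a$ at the first two steps, so its outputs begin $z,a,a$. The run of $\Net(S_\tau)$ from $x=0$ with all inputs equal to $1$ has outputs beginning $0,1,0$, and cannot be simulated.
\end{proof}

\begin{proof}[Proof of Proposition \ref{relabel}]
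Let $R$ be an $\varepsilon$-approximate simulation from $S_\tau$ to $\Sq$. For $v\in\mathsf U$, let $\bar v$ be the set of pairs $(z,z')$ such that $z'$ is a successor of $z$ in $\Sq$ and, for some $x$, both $(x,z)$ and $(\Phi(x,v),z')$ belong to $R$. Let $S^\sharp$ have states $R(X_\tau)$, initial states $R(X_\tau)\cap X_{\mathsf q0}$, the output map of $\Sq$, and inputs $\{\bar v\mid v\in\mathsf U\}$. Its transitions are $z\xrightarrow{\bar v}z'$ for $(z,z')\in\bar v$. It is finite if $X_{\mathsf q}$ is.

Put $G=\{(v,\bar v)\mid v\in\mathsf U\}$. For $(x,z)\in R$ and $v\in\mathsf U$, the simulation provides $z'\in\Post_{\bar v}(z)$ with $(\Phi(x,v),z')\in R$. Since $\Phi(x,v)$ is the only $v$-successor of $x$, this is \eqref{unif} both for $(R,G)$ with $\star=\Sim$ and for $(R^{-1},G^{-1})$ with $\star=\Alt$. Conditions (i) and (ii) for $R$, and (ii) for $R^{-1}$, are inherited. Condition (i) for $R^{-1}$ holds because all plant states are initial. Theorem \ref{main} now gives \eqref{concl} for $S^\sharp$.
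\end{proof}

\end{document}
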